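\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\AO}{\mathrm{AO}}
\newcommand{\AMP}{\mathrm{AMP}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Gordon's Bound for Nondegenerate Min--Max Problems Is Asymptotically Tight If and Only If Unrestricted Message Passing Attains It}
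\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gordon's inequality bounds a Gaussian min--max problem, the Primary Optimization (PO), from below by a decoupled Auxiliary Optimization (AO). The Convex Gaussian Min--Max Theorem (CGMT) shows that the bound is tight under convexity. Without convexity, one can prove tightness by finding an approximate message passing (AMP) algorithm that attains the bound. We show that, if the denoisers are unrestricted, such an algorithm exists whenever the bound is tight. We consider continuous objectives on compact subsets of the unit balls, and assume that the dual variable does not vanish at the AO optimum. No convexity, separability or uniqueness is assumed. In the high-dimensional limit three statements are then equivalent: the PO and AO have the same value; they can be coupled so that they share an approximate primal--dual solution satisfying the AMP fixed-point relations; and, for every $T$, some $T$-round AMP algorithm comes within $5/\sqrt T$ of the AO value. The denoisers are measurable maps that depend on the deterministic part of the objective. We bound the number of matrix--vector products, not the cost of evaluating the denoisers.
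\end{abstract}

\section{Introduction}

Many problems in signal processing and statistics ask for a vector $x\in\R^n$ that minimizes a cost depending on $x$ and on $Ax$, where $A\in\R^{m\times n}$ is a Gaussian matrix. Regularized regression, quantization and the computation of restricted singular values are examples. Two tools give sharp asymptotics for such problems. One is Gordon's comparison inequality \cite{gordon85,gordon88} with its convex form, the CGMT \cite{stojnic13,toh15,tah18}. The other is AMP \cite{dmm09,bm11,bolthausen14,bmn20}.

Gordon's inequality compares the PO
\begin{equation}\label{eq:po}
\Phi(A)=\min_{(x,r)\in\mathcal S}\ \max_{u\in\mathcal U}\ \bigl\{u^\top Ax+\psi(x,r,u)\bigr\}
\end{equation}
with the AO
\begin{equation}\label{eq:ao}
\phi(g,h)=\min_{(x,r)\in\mathcal S}\ \max_{u\in\mathcal U}\ \bigl\{\norm{x}\,g^\top u-\norm{u}\,h^\top x+\psi(x,r,u)\bigr\},
\end{equation}
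where $g,h$ are Gaussian vectors. The variable $r$ collects anything that does not multiply $A$, such as a residual. Asymptotically $\Phi\ge\phi$ always, and equality holds for convex--concave problems.

AMP is an iteration. In its orthogonalized form with memory \cite{cmw20,mw24}, round $t$ computes
\begin{equation}\label{eq:amp}
p_t=Ae_t-\sum_{s<t}\ip{q_s}{e_t}f_s,\qquad
q_t=A^\top f_t-\sum_{s<t}\ip{p_s}{f_t}e_s .
\end{equation}
The vectors $e_t,f_t$ are produced by denoisers from the earlier messages, and the two sums are the Onsager corrections.

Malik and Hassibi \cite{mh26} proposed deriving the second tool from the first. For separable convex $M$-estimation, they assume that $g,h$ can be chosen Gaussian and such that the PO and AO have the same primal--dual solution. From this they obtain the AMP fixed-point equations, and they suggest that the CGMT may produce algorithms where none is known. This raises a general question. Does the equality $\Phi\approx\phi$, by itself, imply that the solutions match and that an AMP algorithm attains the optimum?

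Earlier work goes in the opposite direction. Montanari and Richard \cite{mr16} matched a Gaussian comparison bound with AMP for nonnegative principal component analysis. Vilucchio et al.\ \cite{vilucchio25} did so for separable, weakly convex generalized linear models that satisfy the replicon condition. Bosch \cite{bosch26} expresses the gap in Gordon's inequality through overlaps under interpolating Gibbs measures, which gives a criterion for equality but not an algorithm. For separable perceptron-type models there are now formulas for the free energy \cite{openai26,cm26} and results on algorithmic thresholds \cite{mz26,hss26}. We answer the question above for general sets and objectives, under one nondegeneracy condition.

\subsection{Contributions}
\begin{enumerate}
\item Suppose that the variables range over compact subsets of the unit balls and that the dual variable does not vanish (Assumption~\ref{asm:dual}). We prove that Gordon's bound is asymptotically tight if and only if AMP with unrestricted denoisers attains it. In that case $T$ rounds suffice for accuracy $5/\sqrt T$, whatever the problem. See Theorem~\ref{thm:main}.
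\item Under the same conditions, tightness is equivalent to an approximate form of the matching assumption of \cite{mh26}, together with its Gaussian-channel identities. The vectors $g,h$ are exactly Gaussian. This is also part of Theorem~\ref{thm:main}.
\item Both results follow from a geometric statement, Theorem~\ref{thm:critical}. If a set lies at the threshold of Gordon's escape theorem and the graph of $A$ nonetheless comes close to it, then a bounded number of matrix--vector products finds a point of near-contact.
\end{enumerate}

Several ingredients are borrowed. Conditioning on matrix--vector products is Bolthausen's technique \cite{bolthausen14}, and applying a comparison inequality after such conditioning appears in \cite{celentano24}. The use of Gordon's inequality in its tails is related to Stojnic's lifting \cite{stojnic13b}. Our analysis of tilted Gaussian measures is a discrete version of the F\"ollmer drift method \cite{lehec13}. Building a solution from small orthogonal increments is due to Subag \cite{subag21} and Montanari \cite{montanari19}. The new step is a rigidity statement: if Gordon's bound is tight and no direction is worth querying, then the solution is approximately additive in independent pieces of $(g,h)$.

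\subsection{Organization}
Section~\ref{sec:setup} fixes the setting and recalls what we need about AMP and Gordon's inequality. Section~\ref{sec:main} states the equivalence, and Section~\ref{sec:ext} its geometric form. The appendices contain the proofs and an example.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}
Let $N\ge\max(m,n)$ be a size parameter. We write $\gamma$ for the law with independent $\mathcal N(0,1/N)$ entries, in any dimension. Norms are Euclidean for vectors and operator norms for matrices. All objects form sequences along which $N\to\infty$, and the index is suppressed. A random vector is $o_p(1)$ if its norm tends to zero in probability, and ``whp'' means with probability tending to one. Relative entropy and mutual information are denoted by $\KL$ and $\MI$.

\subsection{Problem Setup}
The matrix $A$ and the pair $(g,h)\in\R^m\times\R^n$ each have law $\gamma$. The sets $\mathcal S,\mathcal U$ are nonempty and compact, with $\norm x\le1$ on $\mathcal S$ and $\norm u\le1$ on $\mathcal U$. The function $\psi$ is deterministic and continuous, with no bound on its modulus of continuity. All three may depend on $N$ arbitrarily.

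For example, $\psi(x,r,u)=u^\top(w-r)+L(r)+F(x)$ gives the compactified form of $M$-estimation with loss $L$ and regularizer $F$. Neither function needs to be convex or separable.

\subsection{AMP Analysis}
A \emph{$T$-round AMP algorithm} runs \eqref{eq:amp} for $t\le T$. Each $e_t$ is either zero or a unit vector orthogonal to $e_1,\dots,e_{t-1}$, and likewise for $f_t$. These vectors and the final output are measurable functions of the earlier messages and of private randomness. The functions may depend on $(\mathcal S,\mathcal U,\psi)$. By Gram--Schmidt, every procedure that computes $T$ adaptively chosen pairs of products with $A$ and $A^\top$ has this form. Define
\[
\Phi_T=\inf\ \E\max_{u\in\mathcal U}\bigl\{u^\top Ax+\psi(x,r,u)\bigr\},
\]
where the infimum is over $T$-round algorithms with output $(x,r)\in\mathcal S$. Clearly $\Phi_T\ge\E\Phi$.

The following form of state evolution is standard. We include its short proof in Appendix~\ref{app:tools}.

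\begin{lemma}\label{lem:se}
Fix $T$. Using extra private randomness, an AMP algorithm can form in round $t$ a pair $\omega_t=(g_t,h_t)$ that has law $\gamma$, is independent of the past, and together with the past determines $(p_t,q_t)$. Let $x=\sum_t\alpha_te_t$ and $z=\sum_t\beta_tf_t$, with bounded and possibly random coefficients that vanish for zero queries. Then
\begin{equation}\label{eq:se}
Ax=\sum_t\alpha_tg_t+\sum_t\ip{h_t}{x}f_t+o_p(1),\qquad
A^\top z=\sum_t\beta_th_t+\sum_t\ip{g_t}{z}e_t+o_p(1).
\end{equation}
\end{lemma}

\subsection{CGMT Analysis}
\begin{theorem}[Gordon \cite{gordon85,gordon88}; see also \cite{toh15}]\label{thm:gordon}
Let $z_0\sim\mathcal N(0,1/N)$ be independent of $A$, and let $\Phi^+$ be the value of \eqref{eq:po} with $z_0\norm x\norm u$ added to the objective. Then $\Prob(\Phi^+\le t)\le\Prob(\phi\le t)$ for every $t$. \hfill$\square$
\end{theorem}

In particular $\E\Phi\ge\E\phi-N^{-1/2}$. If the sets are convex and $\psi$ is convex--concave, the CGMT \cite{toh15,tah18} gives $\E\Phi-\E\phi\to0$.

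\section{Main Results}\label{sec:main}

For $s\ge0$, let $\phi_s$ be the value of \eqref{eq:ao} with $s\norm u$ added to the objective.

\begin{assumption}[Nonvanishing dual]\label{asm:dual}
For every $s>0$, $\liminf(\E\phi_s-\E\phi)>0$.
\end{assumption}

This holds whenever $\norm u\ge c>0$ on $\mathcal U$. It also holds if, whp, every $(x,r)$ within $c$ of the AO optimum has a maximizer with $\norm u\ge c$. It plays the role of the condition $\beta_*>0$ in \cite{mh26}. It excludes, for instance, feasibility problems strictly inside their satisfiable phase, where both values are zero.

Call $(x,r,u)$ an \emph{approximate solution} of a min--max problem if the objective at $(x,r,u)$, and its maximum over $u$, both equal the optimal value up to $o_p(1)$.

\begin{theorem}\label{thm:main}
In the setup of Section~\ref{sec:setup} and under Assumption~\ref{asm:dual}, the following are equivalent.
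\begin{enumerate}
\item[(a)] \emph{The values match:} $\E\Phi-\E\phi\to0$.
\item[(b)] \emph{The solutions match:} there are a coupling of $A\sim\gamma$ with $(g,h)\sim\gamma$ and a random triple $(x,r,u)$ that is an approximate solution of both \eqref{eq:po} and \eqref{eq:ao}, such that $z:=\norm xg-Ax$ satisfies
\begin{equation}\label{eq:match}
\begin{gathered}
\norm z=h^\top x+o_p(1),\qquad \norm uz=\norm zu+o_p(1),\\
\norm xA^\top z=(g^\top z)x-\norm x\norm zh+o_p(1).
\end{gathered}
\end{equation}
\item[(c)] \emph{AMP attains the bound:} for every fixed $T\ge1$,
\[
\limsup\,(\Phi_T-\E\phi)\le 5/\sqrt T .
\]
\end{enumerate}
\end{theorem}

When $\norm x$, $\norm u$ and $h^\top x$ stay away from zero, \eqref{eq:match} reads
\[
Ax+\frac{h^\top x}{\norm u}\,u=\norm xg+o_p(1),\qquad
\frac{g^\top u}{\norm x}\,x-A^\top u=\norm uh+o_p(1).
\]
Up to normalization and the sign of $A$, these are the output and input channels of \cite[Theorems~4 and~6]{mh26}, with the same Onsager coefficients. There they hold exactly, under assumed matching of solutions and subgradients. Here they hold approximately and are deduced from (a).

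The implication from (a) to (c) is uniform over problems.

\begin{corollary}\label{cor:uniform}
For every $\varepsilon>0$ there is $\delta>0$ with the following property. In the setup of Section~\ref{sec:setup}, if $\mathcal U$ lies in the unit sphere, $N\ge1/\delta$ and $\E\Phi-\E\phi\le\delta$, then $\Phi_T\le\E\phi+5/\sqrt T+\varepsilon$ for all $T\ge1$.
\end{corollary}

Consequently, under Assumption~\ref{asm:dual}, any proof that boundedly many matrix--vector products cannot approach the optimum also proves that the CGMT prediction for the value is wrong. Such problems exist even with unrestricted denoisers; Appendix~\ref{app:example} gives one.

The results have three limitations. First, the denoisers are not claimed to be efficient or Lipschitz, and the proof gives no explicit $\delta$. Second, in a planted model $\psi$ contains the signal and the noise. The algorithm is then a tool for analysis and not an estimator. Third, we do not claim that the rate $T^{-1/2}$ is optimal. For convex--concave problems $O(1/T)$ is classical \cite{cp11}, so the content of (c) lies in the nonconvex case.

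\section{Extension to General Constraint Sets}\label{sec:ext}

Let $K$ be a nonempty closed set of pairs $(x,v)\in\R^n\times\R^m$ with $\norm x=1$. It need not be a product set. Define
\[
\PO(K)=\E\min_{K}\norm{Ax-v},\qquad
\AO(K)=\E\min_{K}\bigl\{\norm{g-v}-h^\top x\bigr\}.
\]
Let $\AMP_T(K)$ be the infimum of $\E\norm{Ax-v}$ over $T$-round algorithms with output $(x,v)\in K$. Gordon's escape theorem says that the graph of $A$ avoids $K$ whp if $\AO(K)$ stays positive.

Call $K$ \emph{$\delta$-critical} if $N\ge1/\delta$, $\PO(K)\le\delta$ and $\AO(K)\ge-\delta$. A sequence of sets is \emph{critical} if this holds with $\delta\to0$.

\begin{theorem}\label{thm:critical}
Let $K$ be a critical sequence.
\begin{enumerate}
\item[(i)] For every $T\ge1$, $\limsup\AMP_T(K)\le5/\sqrt T$.
\item[(ii)] There are a coupling of $A\sim\gamma$ with $(g,h)\sim\gamma$ and a random $(x,v)\in K$ such that $Ax=v+o_p(1)$ and $z:=g-Ax$ satisfies
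\[
\norm z=h^\top x+o_p(1),\qquad A^\top z=(g^\top z)x-\norm zh+o_p(1).
\]
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. If the solution can be made to correlate with a fixed direction, we query that direction and are left with a smaller critical problem. Otherwise, the term $z_0$ in Theorem~\ref{thm:gordon} forces the AO value to fluctuate by a definite amount. In the absence of such a direction, that amount is the largest possible, and it is reached only when the solution is additive in independent pieces of $(g,h)$. An additive solution can be assembled one piece per round.

\appendices

\section{Proofs for General Constraint Sets}\label{app:critical}

We prove Theorem~\ref{thm:critical} in stages. Appendix~\ref{app:tools} collects Gaussian tools. Appendix~\ref{app:plans} turns a causal solution of the AO into an algorithm. Appendix~\ref{app:direction} treats sets with a preferred direction, and Appendix~\ref{app:additive} proves the additivity lemma used when there is none. Appendix~\ref{app:extremal} combines these with Gordon's inequality, and Appendix~\ref{app:finish} deduces the theorem. We pass to subsequences freely. This is harmless, because each claim holds for a sequence once every subsequence has a further subsequence for which it holds.

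\subsection{Gaussian Tools}\label{app:tools}

\step{Proof of Lemma~\ref{lem:se}.}
Let $P_t$ and $P_t'$ project onto the orthogonal complements of $f_1,\dots,f_{t-1}$ and of $e_1,\dots,e_{t-1}$, respectively. Orthogonality gives $p_t=P_tAe_t$ and $q_t=P_t'A^\top f_t$. Given the past, $P_tAP_t'$ is distributed as the same projection of a fresh Gaussian matrix. For nonzero queries, $p_t$ and $P_{t+1}'q_t$ are therefore conditionally independent Gaussian vectors on subspaces of codimension at most $t$. The remaining coordinate of $q_t$ is $\ip{q_t}{e_t}=\ip{p_t}{f_t}$.

Fill the missing directions with fresh noise, and use a wholly fresh vector for a zero query. This defines $\omega_t$, and it changes the message of a nonzero query by $o_p(1)$. For $s\ge t$, the vectors $e_t,f_t$ are chosen before $\omega_s$, so $\ip{h_s}{e_t}$ and $\ip{g_s}{f_t}$ are $o_p(1)$. Now \eqref{eq:se} follows from \eqref{eq:amp}. \done

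We use the following facts.

\step{(T1) Concentration \cite{blm13}.}
If $F$ is $1$-Lipschitz, then $\log\E_\gamma e^{\lambda(F-\E_\gamma F)}\le\lambda^2/(2N)$. Hence $\gamma(F\le a)\ge e^{-o(N)}$ implies $\E_\gamma F\le a+o(1)$. Moreover, for every law $\nu$,
\[
\E_\nu F\le\E_\gamma F+\sqrt{2\KL(\nu\|\gamma)/N}.
\]
Also $\E\norm A\le2$.

\step{(T2) Causal transport \cite{talagrand96}.}
Let $(\omega_1,\dots,\omega_L)$ have relative entropy $D<\infty$ with respect to $\gamma^{\otimes L}$. The Knothe--Rosenblatt map couples it with $(\omega_1^\circ,\dots,\omega_L^\circ)\sim\gamma^{\otimes L}$ so that $\sum_t\E\norm{\omega_t-\omega_t^\circ}^2\le2D/N$. For each $t$, the tuples $\omega_{\le t}$ and $\omega^\circ_{\le t}$ determine each other almost surely. The same construction applies conditionally on a side variable.

\step{(T3) Change of measure.}
For an event $E$ and laws $P,P'$, we have $P(E)\log(1/P'(E))\le\KL(P\|P')+\log2$.

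\step{(T4) Subsets.}
Let $K$ be critical and $K'\subset K$ closed. Suppose $\min_{K'}\norm{Ax-v}\le o(1)$ with probability at least $e^{-o(N)}$. Then $K'$ is critical by (T1), and $\AMP_T(K)\le\AMP_T(K')$. We may therefore assume that $K$ is finite and that $\norm v\le4$ on $K$. We may also pass to a suitable cell of any partition of $K$ into polynomially many cells.

\step{(T5) Rotations.}
Let $K$ be critical, and let $(g_t,h_t)_{t\le L}\sim\gamma^{\otimes L}$ with $L$ fixed. By (T1) and a finite net,
\[
\Bigl\lVert\sum_t\alpha_tg_t-v\Bigr\rVert\ge\sum_t\beta_t\ip{h_t}{x}-o_p(1)
\]
uniformly over unit vectors $\alpha,\beta\in\R^L$ and $(x,v)\in K$.

\subsection{From Causal AO Solutions to Algorithms}\label{app:plans}

A \emph{plan of error $\varepsilon$} for $K$ consists of the following data. There are an integer $L$ and vectors $\alpha,\beta\in\R^L$ with $\norm\alpha=1$, all independent of $N$. For each $N$ there are a random seed $y$, random pairs $\omega_t=(g_t,h_t)$, and vectors $e_t,f_t$ that are functions of $(y,\omega_{<t})$. With
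\[
x=\sum_t\alpha_te_t,\qquad v=\sum_t(\alpha_tg_t+\beta_tf_t),
\]
we require three properties.
\begin{enumerate}
\item[(P1)] $\E\,\KL(\Law(\omega_{\le L}\mid y)\|\gamma^{\otimes L})=o(N)$.
\item[(P2)] The Gram matrices of $(e_t)_{\alpha_t\ne0}$ and of $(f_t)_{\beta_t\ne0}$ tend to the identity in probability, and $\ip{h_t}{x}=\beta_t+o_p(1)$ whenever $\beta_t\ne0$.
\item[(P3)] Some $(x',v')\in K$ satisfies $\norm{x-x'}+\norm{v-v'}\le\varepsilon+o_p(1)$.
\end{enumerate}
A plan does not involve $A$.

\begin{lemma}\label{lem:plan}
If $K$ is uniformly bounded and has a plan of error $\varepsilon$, then $\limsup\AMP_T(K)\le5/\sqrt T+2\varepsilon$ for every $T\ge1$.
\end{lemma}

\step{Proof.}
By (T2) we may assume that the $\omega_t$ are independent with law $\gamma$, and independent of $y$. By Gram--Schmidt we may assume that the two families in (P2) are exactly orthonormal. The Gram matrix of the $h_t$ is $(n/N)I+o_p(1)$, so (P2) gives $\norm\beta\le1$.

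Put $a_t=\sum_{s\le t}\alpha_s^2$ and $b_t=\sum_{s\le t}\beta_s^2$. Let $G,H$ be independent Brownian motions with variance $1/N$ per coordinate and unit time. Represent
\[
\alpha_tg_t=G(a_t)-G(a_{t-1}),\qquad \beta_th_t=H(b_t)-H(b_{t-1}).
\]
Vectors with a zero coefficient are drawn privately.

Let $\tau=2/T$ and $t_0=0$. Let $t_j$ be the first $t$ with $a_t+b_t>a_{t_{j-1}}+b_{t_{j-1}}+\tau$, or $L$ if there is none. Since $a_L+b_L\le2$, this splits $\{1,\dots,L\}$ into at most $T$ blocks $(t_{j-1},t_j]$. Let $\Delta a_j,\Delta b_j$ be the increments over block $j$. The vectors $e_t,f_t$ of block $j$ depend only on private randomness, on $G$ up to time $a_{t_{j-1}}+\tau$, and on $H$ up to time $b_{t_{j-1}}+\tau$.

The algorithm draws $y$, and draws $G,H$ on $[0,\tau]$. In round $j$ it queries
\[
\bar e_j=\frac{1}{\sqrt{\Delta a_j}}\sum_{t\in\text{block }j}\alpha_te_t,\qquad
\bar f_j=\frac{1}{\sqrt{\Delta b_j}}\sum_{t\in\text{block }j}\beta_tf_t,
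\]
using zero when the increment vanishes. Lemma~\ref{lem:se} supplies a fresh Gaussian pair $(\bar g_j,\bar h_j)$. The algorithm takes $\sqrt{\Delta a_j}\,\bar g_j$ as the increment of $G$ over $[a_{t_{j-1}}+\tau,a_{t_j}+\tau]$ and fills in the path with a private Brownian bridge. It extends $H$ in the same way. Thus the plan is executed with its correct law. By \eqref{eq:se},
\[
Ax=G(1+\tau)-G(\tau)+\sum_j\ip{\bar h_j}{x}\bar f_j+o_p(1),\qquad
v=G(1)+\sum_j\sqrt{\Delta b_j}\,\bar f_j .
\]
The terms involving $G$ differ by at most $2\sqrt\tau+o_p(1)$.

For each fixed $s$ we have $\ip{H(s)}{x}=\min(s,b_L)+o_p(1)$. At the times $b_t$ this is (P2). It extends to other times because the bridges between the $b_t$, and the increments after $b_L$, are independent of $x$. Hence, when $\Delta b_j>0$,
\[
\ip{\bar h_j}{x}=c_j/\sqrt{\Delta b_j}+o_p(1),
\]
where $c_j$ is the length of $[b_{t_{j-1}}+\tau,b_{t_j}+\tau]\cap[0,b_L]$. Now
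\[
\sum_{j:\Delta b_j>0}\frac{(\Delta b_j-c_j)^2}{\Delta b_j}\le\sum_j(\Delta b_j-c_j)\le\tau .
\]
So $\norm{Ax-v}\le3\sqrt\tau+o_p(1)\le5/\sqrt T+o_p(1)$. The algorithm outputs the point of $K$ nearest to $(x,v)$ in the metric of (P3). This adds at most $2\varepsilon+o_p(1)$. The error is uniformly integrable because $K$ is bounded. \done

\subsection{Sets with a Preferred Direction}\label{app:direction}

For $0<\delta\le1$ define
\[
\kappa(\delta,T)=\sup\{\AMP_T(K):K\text{ is }\delta\text{-critical}\},\qquad
\kappa_*=\inf_{\delta,T}\kappa(\delta,T).
\]
Every such $K$ contains a point with $\norm v\le3$, so $\kappa(\delta,T)\le4$.

\begin{lemma}\label{lem:direction}
Let $K$ be critical and $0<\rho\le1$. Suppose that $\ip ex\ge\rho$ on $K$ for some deterministic unit vectors $e$, or that $\ip fv\ge\rho$ on $K$ for some deterministic unit vectors $f$. Then, for all $\delta$ and $T$,
\[
\limsup\AMP_{T+2}(K)\le\sqrt{1-\rho^2/4}\;\kappa(\delta,T).
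\]
\end{lemma}

\step{Proof.}
We assume $K$ finite and bounded. On events of vanishing probability, the algorithms below output a fixed point of $K$, which costs $o(1)$ in expectation.

\step{Primal direction.}
By (T4) we may assume $\ip ex=a+o(1)$ uniformly on $K$, for a constant $a\ge\rho$. Query $Ae$. If $a=1$, minimizing $\norm{Ae-v}$ over $K$ gives error $o(1)$. Otherwise put $\sigma=\sqrt{1-a^2}$ and write $x=ae+\sigma x'+o(1)$, with $x'$ a unit vector orthogonal to $e$. Let
\[
K'=\{(x',v'):(x,v)\in K\},\qquad v'=(v-aAe)/\sigma .
\]
The restriction $A'$ of $A$ to $e^\perp$ is independent of $K'$, and $Ax-v=\sigma(A'x'-v')+o(1)\norm A$. Hence $\PO(K')=o_p(1)$. Since $aAe+\sigma g\sim\gamma$, (T1) gives
\[
\sigma\AO(K')=\E\Bigl[\min_K\bigl\{\norm{aAe+\sigma g-v}-h^\top x\bigr\}\Bigm|Ae\Bigr]+o(1)=\AO(K)+o_p(1).
\]
So $K'$ is $\delta$-critical whp. Run a nearly optimal $T$-round algorithm for $K'$, chosen measurably by rounding $Ae$ to a fine grid. This gives
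\begin{equation}\label{eq:primal}
\limsup\AMP_{T+1}(K)\le\sqrt{1-\rho^2}\;\kappa(\delta,T).
\end{equation}
Since \eqref{eq:primal} holds for every such sequence, it holds uniformly. That is, for each $\varepsilon>0$ there is $\delta'>0$ such that the bound, plus $\varepsilon$, applies to every $\delta'$-critical set on which $\ip ex\ge\rho$.

\step{Dual direction.}
By (T4) we may assume $\ip fv=b+o(1)$ uniformly on $K$, for a constant $b\ge\rho$. Query $h_1=A^\top f$. Let primes denote projection onto $f^\perp$, so that $A'$ is independent of $h_1$. For $\eta\to0$ sufficiently slowly, put
\[
K'=\{(x,v'):(x,v)\in K,\ |\ip{h_1}{x}-b|\le\eta\}.
\]
Whp the minimizer of $\norm{Ax-v}$ over $K$ contributes a point to $K'$. So $\PO(K')=o_p(1)$, by (T1) applied conditionally on $h_1$. By (T5), uniformly on $K$,
\[
\ip{h_1}{x}^2+\ip hx^2\le\norm{g-v}^2+o_p(1)=b^2+\norm{g'-v'}^2+o_p(1).
\]
On $K'$ this gives $\ip hx\le\norm{g'-v'}+o_p(1)$. Hence $\AO(K')\ge-o_p(1)$, again by (T1).

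Whp, $\ip{h_1/\norm{h_1}}{x}\ge\rho/2$ on $K'$. Apply the uniform version of \eqref{eq:primal} to $K'$, with $\rho/2$ in place of $\rho$. Since $\norm{Ax-v}\le\norm{A'x-v'}+o(1)$ for the points that define $K'$, the lemma follows. \done

\subsection{Additivity of Diffuse Vectors}\label{app:additive}

A sequence of bounded random vectors $\xi$ is \emph{diffuse} if for every $\varepsilon>0$ there is $c>0$ such that, for large $N$,
\[
\sup_{\norm e\le1}\Prob(\ip e\xi\ge\varepsilon)\le e^{-cN}.
\]

Let $\omega\in\R^{m+n}$ be a random vector, defined jointly with $\xi$ and a side variable $y$. Given all of these, let $(B_t)_{t\le1}$ be a Brownian bridge from $0$ to $\omega$, with diffusion coefficient $1/N$. For a finite union of intervals $I\subset[0,1]$, let $\omega_I$ be the total increment of $B$ over $I$. Define
\[
\xi_I=\E[\xi\mid y,\omega_I],\qquad Q_\xi(|I|)=\E\norm{\xi_I}^2 .
\]
Given $\omega_I$, the finer increments inside $I$ are independent of $(\xi,\omega,y)$. So conditioning on them does not change $\xi_I$. It follows that $Q_\xi$ is nondecreasing and that $\E\ip{\xi_I}{\xi_J}=Q_\xi(|I|)$ for $I\subset J$.

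\begin{lemma}\label{lem:additive}
Let $\xi$ be a diffuse unit vector. Suppose that $\omega$ has density at most $e^{o(N)}$ with respect to $\gamma$, and that $\MI(y;\xi,\omega)=o(N)$. Then $\limsup\int_0^1Q_\xi\le1/2$. If $\int_0^1Q_\xi\to1/2$, then for each fixed $k$ the intervals $I_i=((i-1)/k,i/k]$ satisfy
\[
\xi=\sum_{i=1}^k\xi_{I_i}+o_p(1),\qquad
\ip{\xi_{I_i}}{\xi_{I_j}}=\frac{\mathbf 1\{i=j\}}{k}+o_p(1).
\]
\end{lemma}

\step{Proof.}
Write $Q=Q_\xi$, and write $\approx$ for equality up to $o(1)$ in $L^2$. Put $D=\E\,\KL(\Law(\omega\mid y)\|\gamma)$, so that $D=o(N)$. For any partition of $[0,1]$, the increments of $B$ have the same conditional relative entropy $D$ with respect to independent Brownian increments.

\step{Step 1: orthogonality.}
Let $\zeta$ be a bounded function of $(y,W)$, where $\MI(\omega_I;W\mid y)=o(N)$. We claim that $\E|\ip{\xi_I}{\zeta}|\to0$.

Draw $\xi'$ from the law of $\xi$ given $(y,\omega_I)$, conditionally independently of everything else. Then
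\[
\MI(\xi';y,W)\le\MI(\xi;y)+\MI(\omega_I;W\mid y)=o(N).
\]
If $\xi'$ were independent of $(y,W)$, the event $|\ip{\xi'}{\zeta}|\ge\varepsilon$ would be exponentially unlikely, because $\xi'$ is diffuse. By (T3), $\E|\ip{\xi'}{\zeta}|\to0$. The claim follows from Jensen's inequality.

For disjoint $I,J$ we have $\MI(\omega_I;\omega_J\mid y)\le D$, so $\ip{\xi_I}{\xi_J}\approx0$. In particular, if $|I|=t$,
\begin{equation}\label{eq:split}
\E\norm{\xi-\xi_I-\xi_{I^c}}^2=1-Q(t)-Q(1-t)+o(1).
\end{equation}
The left side is nonnegative. Integrating over $t$ proves the first assertion.

\step{Step 2: $Q$ is asymptotically linear.}
Assume $\int Q\to1/2$. By Helly's theorem, pass to a subsequence on which $Q\to Q_\infty$ pointwise. Then $Q_\infty(t)+Q_\infty(1-t)=1$ for almost every $t$. Call such $t$ good.

Take disjoint intervals $I,J$ of good lengths $s,t$ with $s+t<1$, and let $C$ be the rest of $[0,1]$. By \eqref{eq:split},
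\[
\zeta:=\xi-\xi_I-\xi_J\approx\xi_{J\cup C}-\xi_J\approx\xi_{I\cup C}-\xi_I .
\]
Draw $\omega_I'$ from the law of $\omega_I$ given $(y,\omega_J,\omega_C)$, conditionally independently of everything else. Let $\zeta'$ be $\xi_{I\cup C}-\xi_I$ evaluated at $(y,\omega_I',\omega_C)$. Replacing $\omega_I$ by $\omega_I'$ preserves the joint law with $(y,\omega_J,\omega_C)$, and it leaves $\xi_{J\cup C}-\xi_J$ unchanged. Therefore $\zeta'\approx\zeta$.

By the chain rule, $(\omega_I,\omega_J,\omega_C,\omega_I')$ has conditional relative entropy at most $2D$ with respect to a product of Gaussian laws. Hence $\MI(\omega_{I\cup J};\omega_I',\omega_C\mid y)\le2D$. Step~1 now gives
\[
Q(s+t)-Q(s)-Q(t)=\E\ip{\xi_{I\cup J}}{\zeta}\to0 .
\]
For almost every $s$, all multiples $js<1$ are good, so $Q_\infty(js)=jQ_\infty(s)$. Letting $s\downarrow0$ and using monotonicity shows that $Q_\infty$ is linear on $(0,1)$. Its integral is $1/2$, so $Q_\infty(t)=t$.

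Expanding the squares now gives $\xi\approx\sum_i\xi_{I_i}$. In the same way, $\xi_I\approx\sum_j\xi_{J_j}$ for any fixed partition of an interval $I$ into intervals $J_j$.

\step{Step 3: short intervals carry little mass.}
Fix $\varepsilon>0$, and let $c$ be the corresponding constant for the diffuse vector $\xi$. Let $J$ have fixed length $\tau<\min(1/2,c/3)$. Consider the reference law under which $(\xi,\omega)$, $y$ and $\omega_J$ are independent, the first two have their true laws, and $\omega_J\sim\mathcal N(0,\tau(1-\tau)I/N)$. Under this law, $\ip\xi{\xi_J}\ge\varepsilon$ has probability at most $e^{-cN}$.

The log-likelihood ratio of the true law to the reference law has two terms. The term from $y$ has mean $o(N)$ and a negative part of bounded mean, so it is $o_p(N)$. The term from $\omega_J$ equals
\[
\frac{N\tau\norm\omega^2}{2(1-\tau)}+o_p(N)\le2\tau N+o_p(N).
\]
Hence $\Prob(\ip\xi{\xi_J}\ge\varepsilon)\le o(1)+e^{(3\tau-c)N}\to0$. By Steps 1 and 2, $\norm{\xi_J}^2\approx\ip\xi{\xi_J}$. So $\norm{\xi_J}^2\le2\varepsilon$ whp.

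\step{Step 4: the norms concentrate.}
Split $[0,1]$ into $k\ell$ equal intervals $J_j$, short enough for Step~3. The variables $\pi_j=\norm{\xi_{J_j}}^2$ are exchangeable. Their sum is $1+o_p(1)$, their maximum is at most $2\varepsilon$ whp, and $\norm{\xi_{I_1}}^2\approx\sum_{j\le\ell}\pi_j$.

Given the unordered values, the last sum is a sample without replacement. Its mean is $k^{-1}\sum_j\pi_j$, and its variance is at most $\sum_j\pi_j^2\le2\varepsilon+o_p(1)$. Since $\varepsilon$ is arbitrary, $\norm{\xi_{I_1}}^2\to1/k$ in probability. The other $I_i$ follow by symmetry. \done

\subsection{An Extremal Critical Sequence}\label{app:extremal}

\begin{lemma}\label{lem:kappa}
$\kappa_*=0$.
\end{lemma}

\step{Proof.}
Suppose $\kappa_*>0$. For each $j$ choose a $1/j$-critical set with $\AMP_j\ge\kappa_*-1/j$. This gives a critical sequence $K$ such that
\begin{equation}\label{eq:extremal}
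\liminf\AMP_T(K)\ge\kappa_*\qquad\text{for every fixed }T.
\end{equation}
By (T4), take $K$ finite and bounded. Let it be $\delta$-critical, with $\delta\to0$. Let $\mu$ be the law of a minimizer $(X,Y)\in K$ of $\norm{Ax-v}$, conditioned on the minimum being at most $2\delta$. That event has probability at least $1/2$.

\step{Step 1: $X$ and $Y$ are diffuse.}
Otherwise, along a subsequence, a set of the form $K\cap\{\ip ex\ge\rho\}$ or $K\cap\{\ip fv\ge\rho\}$ has $\mu$-measure at least $e^{-o(N)}$, for some fixed $\rho\in(0,1]$. That set is critical by (T4). Choose $\delta_0,T$ with $\sqrt{1-\rho^2/4}\,\kappa(\delta_0,T)<\kappa_*$. Then Lemma~\ref{lem:direction} contradicts \eqref{eq:extremal}.

\step{Step 2: coupling the PO solution with a tilted AO.}
Put $\theta=(\delta+N^{-1/2})^{1/2}$ and $\pi=\Prob(z_0\le-\theta)/2$. Then $\delta=o(\theta)$ and $\log(1/\pi)=(1+o(1))N\theta^2/2$. For $\mathsf k=(x,v)\in K$ let
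\[
\Omega_{\mathsf k}=\{(g,h):\norm{g-v}-h^\top x\le2\delta-\theta\}.
\]
Apply Theorem~\ref{thm:gordon} to an arbitrary subset $K'\subset K$, with $\mathcal U$ the unit sphere and $\psi=-u^\top v$. It gives
\[
\pi\,\mu(K')\le\Prob\Bigl(\min_{K'}\norm{Ax-v}+z_0\le2\delta-\theta\Bigr)\le\gamma\Bigl(\bigcup_{\mathsf k\in K'}\Omega_{\mathsf k}\Bigr).
\]
This is Hall's condition for the bipartite graph between $K$ and the finitely many atoms generated by the sets $\Omega_{\mathsf k}$. By max-flow min-cut, there are measures $\nu_{\mathsf k}$ on $\Omega_{\mathsf k}$, of mass $\mu(\mathsf k)$, with $\sum_{\mathsf k}\nu_{\mathsf k}\le\gamma/\pi$. Thus $(X,Y)\sim\mu$ can be coupled with a vector $\omega=(g,h)$, of density at most $1/\pi$ with respect to $\gamma$, so that almost surely
\begin{equation}\label{eq:tilt}
\norm{g-Y}-h^\top X\le2\delta-\theta .
\end{equation}

Whp $\norm{g-Y}\le\norm h\le2$. So for some deterministic $b$, the event $b\le\norm{g-Y}\le b+1/N$ has probability at least $1/(4N)$. Condition on this event, and assume $b\to b_0$. The vectors $X,Y$ remain diffuse. Since $N\theta^2\ge\sqrt N$, the density of $\omega$ remains at most $\exp((1+o(1))N\theta^2/2)$. In particular,
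\begin{equation}\label{eq:entropy}
D:=\KL(\Law(\omega)\|\gamma)\le(1+o(1))N\theta^2/2=o(N).
\end{equation}
By (T1) and criticality, $h^\top X\le\norm{g-Y}+o_p(1)$. Together with \eqref{eq:tilt}, this gives
\begin{equation}\label{eq:hX}
h^\top X=b_0+o_p(1),\qquad b_0\le1 .
\end{equation}
Let $B$ be a Brownian bridge to $\omega$, as in Appendix~\ref{app:additive}.

\step{Step 3: the case $b_0>0$.}
Take $y$ trivial and put $U=(g-Y)/\norm{g-Y}$. This unit vector is diffuse, because $Y$ is diffuse and $g$ has density at most $e^{o(N)}$.

Fix $k$ and apply (T2) to the vectors $\sqrt k\,\omega_{I_i}$. We obtain vectors $\Delta_i$, each a function of $\omega_{I_1},\dots,\omega_{I_i}$, such that
\[
\omega-\Delta\sim\gamma\quad\text{for }\Delta=\sum_i\Delta_i,\qquad
\sum_i\E\norm{\Delta_i}^2\le\frac{2D}{kN}.
\]
In particular $\E\norm\Delta^2=O(\theta^2)$. Let $F(g',h')=\norm{g'-Y}-\ip{h'}{X}$, and let $\xi=(U,-X)$ be its gradient at $\omega$. Since $\norm{g-Y}\ge b$,
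\[
F(\omega-\Delta)\le F(\omega)-\ip\xi\Delta+\frac{\norm\Delta^2}{2b}.
\]
The left side has mean at least $\AO(K)\ge-\delta$. By \eqref{eq:tilt} and Cauchy--Schwarz,
\[
(1-o(1))\theta\le-\sum_i\E\ip{\xi_{[0,i/k]}}{\Delta_i}
\le\Bigl(\frac{2D}{N}\Bigr)^{1/2}\Bigl(\frac1k\sum_{i=1}^k(Q_X+Q_U)(i/k)\Bigr)^{1/2}.
\]
By \eqref{eq:entropy} and monotonicity, $\liminf\int(Q_X+Q_U)\ge1-2/k$ for every $k$. The first part of Lemma~\ref{lem:additive} then forces both $\int Q_X\to1/2$ and $\int Q_U\to1/2$.

\step{Step 4: the case $b_0=0$.}
Put $\lambda=\sqrt{b+\theta}$, so that $\lambda\to0$. Take as side variable the path $y_s=\lambda sX+Z_s$, $s\le1$, where $Z$ is an independent Brownian motion with $Z_1\sim\gamma$. Then $\MI(y;X,\omega)\le N\lambda^2/2=o(N)$. Fix $t\in(0,1)$ and define
\[
\widehat X_s=\E[X\mid B_t,y_{[0,s]}],\qquad
R=\int_0^1\E\norm{X-\widehat X_s}^2ds,\qquad
h'=y_1-\lambda\int_0^1\widehat X_s\,ds .
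\]
By the innovations theorem \cite{ls01}, $h'$ has law $\gamma$ and is independent of $B_t$. By Duncan's formula \cite{duncan70}, $\MI(X;y\mid B_t)=N\lambda^2R/2$. Direct calculation gives $\E\ip{h'}{X}=\lambda R$. Therefore
\[
M:=\max_K\bigl\{\ip{h'}{x}-\norm{g-v}\bigr\}\quad\text{satisfies}\quad \E M\ge\lambda R-b-1/N .
\]

We now bound $\E M$ from above. Let $W=\omega-B_t$. Given $(B_t,h')$, the mean relative entropy of $W$ with respect to $\mathcal N(0,(1-t)I/N)$ is at most
\[
D+\MI(W;h'\mid B_t)\le D+N\lambda^2R/2 .
\]
The variable $M$ is $1$-Lipschitz in $W$ and in $B_t$. Apply (T1) first to $W$ and then to $B_t$:
\[
\E M\le-\AO(K)+\sqrt{2D/N}+\sqrt{(1-t)(2D/N+\lambda^2R)}\le\lambda\sqrt{(1-t)R}+O(\theta).
\]
Comparing the two bounds gives $R\le\sqrt{(1-t)R}+O(\lambda)$, so $R\le1-t+o(1)$. The integrand of $R$ is nonincreasing in $s$. Hence $Q_X(t)\ge1-R\ge t-o(1)$. With the first part of Lemma~\ref{lem:additive}, this gives $\int Q_X\to1/2$.

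\step{Step 5: a plan.}
Fix $k$ and put
\[
\omega_i^\star=(g_i^\star,h_i^\star)=\sqrt k\,\omega_{I_i},\qquad
e_i=\sqrt k\,X_{I_i},\qquad f_i=-\sqrt k\,U_{I_i},
\]
with $f_i=0$ if $b_0=0$. By Lemma~\ref{lem:additive}, the $e_i$ are asymptotically orthonormal, and so are the $f_i$ if $b_0>0$. The same lemma gives
\[
k^{-1/2}\sum_ie_i=X+o_p(1),\qquad
k^{-1/2}\sum_i(g_i^\star+b_0f_i)=Y+o_p(1).
\]
Given $(X,\omega)$, the vector $h_i^\star-h/\sqrt k$ is centered Gaussian with covariance at most $I/N$. So \eqref{eq:hX} gives $\ip{h_i^\star}{X}=b_0/\sqrt k+o_p(1)$.

Shift the noise by one step. Take the seed $(y,\omega_1^\star)$, put $\omega_t=\omega_{t+1}^\star$ for $t<k$, and let $\omega_k$ be a fresh Gaussian pair. Then $e_t,f_t$ are functions of the seed and of $\omega_{<t}$. Take $\alpha_t=k^{-1/2}$ for all $t$, $\beta_t=b_0k^{-1/2}$ for $t<k$, and $\beta_k=0$. Properties (P1) and (P2) hold, and
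\[
\sum_t(\alpha_tg_t+\beta_tf_t)=Y+k^{-1/2}(g_k-g_1^\star-b_0f_k)+o_p(1).
\]
This is a plan of error $3/\sqrt k$. Lemma~\ref{lem:plan} and \eqref{eq:extremal} give $\kappa_*\le5/\sqrt T+6/\sqrt k$ for all $T$ and $k$, a contradiction. \done

\subsection{Proof of Theorem~\ref{thm:critical}}\label{app:finish}

Let $K$ be critical, finite and bounded, and fix $\varepsilon\in(0,1/2)$. By Lemma~\ref{lem:kappa}, for large $N$ there is an algorithm with a bounded number of rounds whose output $(x,v)$ satisfies $\E\norm{Ax-v}\le\varepsilon^2$. Thus $\norm{Ax-v}\le\varepsilon$ with probability at least $1-\varepsilon$. Add a last round, numbered $L$, so that $x$ lies in the span of the $e_t$. Put
\[
\alpha_t=\ip{e_t}{x},\qquad \beta_t=\ip{h_t}{x}\mathbf 1\{f_t\ne0\}.
\]
Then $\norm\alpha=1$ and $\norm\beta\le1+o_p(1)$. By \eqref{eq:se},
\begin{equation}\label{eq:profile}
Ax=\sum_t(\alpha_tg_t+\beta_tf_t)+o_p(1).
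\end{equation}

\step{Proof of (i).}
With probability at least $1/3$, the sum in \eqref{eq:profile} is within $2\varepsilon$ of $v$, and $\norm\beta$ and all $\norm{g_t}$ are at most $2$. Partition the range of $(\alpha,\beta)$ into polynomially many cells of diameter $1/N$. Condition on this event and on the cell that is most likely given it. Pass to a subsequence along which the cells converge.

The conditioning event has probability at least $e^{-o(N)}$, so (P1) holds with the private randomness as seed. We obtain a plan of error $2\varepsilon$. Lemma~\ref{lem:plan} gives $\limsup\AMP_T(K)\le5/\sqrt T+4\varepsilon$, and $\varepsilon$ is arbitrary.

\step{Proof of (ii).}
We return to the unconditioned law. Put $b=\norm\beta$ and
\[
g=\sum_t\alpha_tg_t,\qquad h=\frac1b\sum_t\beta_th_t,\qquad z=-\sum_t\beta_tf_t,
\]
with $h=h_L$ if $b=0$. Then $z=g-Ax+o_p(1)$ and $\norm z=b=h^\top x+o_p(1)$. By \eqref{eq:se},
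\[
A^\top z=-bh+\sum_t\ip{g_t}{z}e_t+o_p(1).
\]

Work on the event $\norm{Ax-v}\le\varepsilon$. By (T5), $\norm{\sum_t\alpha_t'g_t-Ax}\ge b-\varepsilon-o_p(1)$ uniformly over unit vectors $\alpha'$. At $\alpha'=\alpha$ the left side is $b+o_p(1)$. The Gram matrix of the $g_t$ is $(m/N)I+o_p(1)$. Expanding the squares shows that $c=(\ip{g_t}{Ax})_t$ satisfies
\[
\norm c\le\ip\alpha c+\varepsilon+o_p(1).
\]
Since $\norm c\le2+o_p(1)$, the component of $c$ orthogonal to $\alpha$ has norm $O(\sqrt\varepsilon)+o_p(1)$. The same is true of the vector $(\ip{g_t}{z})_t=(m/N)\alpha-c+o_p(1)$. Hence
\[
\sum_t\ip{g_t}{z}e_t=(g^\top z)x+O(\sqrt\varepsilon)+o_p(1).
\]

It remains to make $(g,h)$ exactly Gaussian. Round the two unit coefficient vectors that define $g$ and $h$ to a $1/N$-net of polynomial size. Each fixed choice from the net gives a pair with law $\gamma$. So the rounded pair has polynomially bounded density with respect to $\gamma$. By (T2) it is within $o_p(1)$ of a pair with law exactly $\gamma$. Letting $\varepsilon\to0$ slowly with $N$ completes the proof. \done

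\section{Proofs for the Min--Max Problem}\label{app:minmax}

We prove Theorem~\ref{thm:main} by applying Theorem~\ref{thm:critical} to a sublevel set of the PO. By (T1), $\Phi$ and $\phi_s$ are within $O(N^{-1/2})$ of their means in $L^1$. The implication from (c) to (a) follows from $\Phi_T\ge\E\Phi\ge\E\phi-N^{-1/2}$.

\step{(b) implies (a).}
At the common triple, the PO objective minus the AO objective equals $\norm u\norm z-u^\top z+o_p(1)$. The identity
\begin{equation}\label{eq:cs}
\bigl\lVert\norm uz-\norm zu\bigr\rVert^2=2\norm u\norm z\,\bigl(\norm u\norm z-u^\top z\bigr)
\end{equation}
shows that $\norm u\norm z-u^\top z\le\lVert\norm uz-\norm zu\rVert$. So the difference is $o_p(1)$ by \eqref{eq:match}. Hence $\Phi-\phi=o_p(1)$, and (a) follows by concentration.

\step{(a) implies (b) and (c).}
Put $p=\E\Phi+N^{-1/4}$ and
\[
\Psi(x,r,v)=\max_{u\in\mathcal U}\{u^\top v+\psi(x,r,u)\}.
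\]
This function is $1$-Lipschitz in $v$. Whp some $(x,r)$ has $\Psi(x,r,Ax)\le p$. So there is a deterministic $\sigma_N$ such that, with probability at least $1/(2N)$, some such point has $|\norm x-\sigma_N|\le1/N$. Assume $\sigma_N\to\sigma$.

If $\sigma=0$, there is a deterministic $(x,r)$ with $\norm x\to0$ and $\Psi(x,r,0)\le p+o(1)$. Outputting it proves (c). It also satisfies (b), with any coupling and with $u$ a maximizer of $\psi(x,r,\cdot)$.

Suppose $\sigma>0$, and define
\[
K=\Bigl\{\frac{(x,v)}{\norm x}:\ (x,r)\in\mathcal S,\ \bigl|\norm x-\sigma_N\bigr|\le\frac1N,\ \Psi(x,r,v)\le p\Bigr\}.
\]
By (T1), $\PO(K)\to0$. Suppose that $\AO(K)\le-2s$ along a subsequence, for some $s>0$. Then whp some $(x,r,v)$ with $\Psi(x,r,v)\le p$ satisfies $\lVert\norm xg-v\rVert\le h^\top x-\sigma s$. By Cauchy--Schwarz, for every $u$,
\[
\norm xg^\top u-\norm uh^\top x+\sigma s\norm u\le u^\top v .
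\]
Hence $\phi_{\sigma s}\le p$ whp. By (a), $\E\phi_{\sigma s}\le\E\phi+o(1)$, which contradicts Assumption~\ref{asm:dual}. So $K$ is critical.

Each point of $K$ comes from a triple $(x,r,v)$ with $\Psi(x,r,Ax)\le p+\norm{Ax-v}$ and $\norm x\le1$. Therefore $\Phi_T\le p+\AMP_T(K)$, and Theorem~\ref{thm:critical}(i) gives (c).

For (b), take the coupling of Theorem~\ref{thm:critical}(ii) and a corresponding triple $(x,r,v)$. Rescaling gives the first and third relations in \eqref{eq:match}. Let $\mathcal P(\cdot)$ and $\mathcal A(\cdot)$ be the PO and AO objectives at $(x,r)$, as functions of the dual variable. Let $u$ maximize $\mathcal A$. Then
\[
\mathcal P(u)-\mathcal A(u)=\norm u\norm z-u^\top z+o_p(1)\ge-o_p(1),
\]
and so
\[
\phi\le\mathcal A(u)\le\mathcal P(u)+o_p(1)\le\max\mathcal P+o_p(1)\le p+o_p(1)=\phi+o_p(1).
\]
All these quantities, and $\Phi$, thus agree up to $o_p(1)$. So $(x,r,u)$ is an approximate solution of both problems. Moreover $\norm u\norm z-u^\top z=o_p(1)$, and \eqref{eq:cs} gives the second relation in \eqref{eq:match}. \done

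\step{Proof of Corollary~\ref{cor:uniform}.}
If the corollary fails for some $\varepsilon$, there is a sequence of counterexamples with $\delta\to0$ and round numbers $T_N$. This sequence satisfies (a) and Assumption~\ref{asm:dual}, hence (c). Along a subsequence, $T_N$ is constant or tends to infinity. Both cases contradict (c), since $\Phi_T$ is nonincreasing in $T$. \done

\section{A Problem That AMP Does Not Solve}\label{app:example}

Let $m=n=N$, let $R>0$ be small, and put $\rho=3\sqrt R$. A random choice gives a set $\mathcal S$ of $\lceil e^{RN}\rceil$ unit vectors whose pairwise inner products are at most $\rho$ in absolute value. Let $\mathcal U$ be the unit sphere and $\psi=-3\norm{u+x}$. The inner maximum in \eqref{eq:po} is at least $-x^\top Ax$, with equality when $\norm A\le3$. Sudakov's minoration \cite{blm13} gives $\E\Phi\le-c\sqrt R+o(1)$ for an absolute constant $c>0$.

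Let $x$ be the output of a $T$-round algorithm. Add one round so that $x$ lies in the span of the $e_t$. By \eqref{eq:se},
\[
x^\top Ax=\sum_t\ip{e_t}{x}\ip{g_t}{x}+\sum_t\ip{f_t}{x}\ip{h_t}{x}+o_p(1).
\]
Let $t_0$ be the first round at which the projection of $x$ onto the span of $e_{\le t}$, or of $f_{\le t}$, has norm at least $2\sqrt\rho$.

A fixed unit vector has inner product at least $\frac32\sqrt\rho$ with at most $1/\rho$ points of $\mathcal S$, as one sees by expanding the squared norm of their sum. Take $1/4$-nets of the unit spheres of the two spans. For $t\ge t_0$, the output then belongs to a list of bounded size that is determined before $\omega_t$. These terms are therefore $o_p(1)$.

By a union bound, $\sum_t\ip{g_t}{x}^2$ and $\sum_t\ip{h_t}{x}^2$ are at most $2R+o_p(1)$. By Cauchy--Schwarz, the terms with $t<t_0$ contribute at most $4\sqrt{2\rho R}+o_p(1)$. Hence $\Phi_T\ge-10R^{3/4}-o(1)$ for every fixed $T$. For small $R$, this exceeds $\E\Phi$ by a constant that does not depend on $T$.

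\end{document}
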